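# Multi-Source Data Selection via Two-Phase Sampling: Improved Guarantees and Optimal Ratios under Two-Sided Weak Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source data selection asks for a training subset that respects a separate budget for each data source. For monotone $(\gamma,\beta)$-weakly submodular utilities, Cai et al. recently proved the approximation ratio $\gamma^2/(\beta+\beta(1-\gamma)+\gamma^2)$. Better ratios follow from work on matroid constraints, but they ignore the budgets and have no matching hardness result. We give a stochastic gradient algorithm, `TPSG`, which draws its training sets from a two-phase Poisson process. For every $\gamma<1<\beta$, its ratio strictly exceeds all previous ones. We also prove matching bounds for all algorithms that use polynomially many value queries. As $\gamma\to0$, uniformly in $\beta\ge2$, the optimal ratio is
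$$(1+o(1))\Big(\gamma^{3/2}+\frac{\gamma}{\beta}\,e^{-\beta\sqrt\gamma}\Big).$$
If every budget is at least a fixed $K$, the optimal ratio is $\Theta(\gamma/\beta+\gamma^{1+1/(K+1)})$ over the whole parameter range, and we determine it exactly for small $\gamma$ and $\beta\ge1/\gamma$. For fixed $(\gamma,\beta)$ and growing $K$, it is $1-e^{-\gamma}-\Theta(K^{-1/2})$. `TPSG` attains each of these bounds.

## 1 Introduction

Training data often come from several tasks, domains or providers, and only a few points can be kept from each. The worth of a point depends on what is kept from the other sources, so the choices must be made jointly. This is the maximization of a set function under a partition constraint.

Cai et al. [1] learn one categorical prior per source with a stochastic gradient method, `ReSGD`. Their main theorem bounds the utility of its output under the $(\gamma,\beta)$-weak submodularity of Thiery and Ward [2]. They also show that Bayesian V-optimal design is $(1/c,c)$-weakly submodular for an explicit constant $c$. Three other guarantees apply to the same problem [2, 3, 4]; see Table 1. These results leave four gaps.

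❶ **Incomparable Ratios.** Residual random greedy [2] is the better choice when $\gamma$ is small and $\beta$ is moderate. Poisson exchange [3] is better when $\gamma$ is near one or $\beta$ is large.

❷ **No Benefit from Large Budgets.** Each ratio is the same whether a source contributes one point or a thousand.

❸ **Missing Hardness Results.** The known barrier $1-e^{-\gamma}$ [7] concerns a single source and does not involve $\beta$.

❹ **Many Trainings.** `ReSGD` trains one model per source in each iteration, and its iteration bound is linear in the size of the dataset.

These gaps lead to the following question.

> What is the best approximation ratio for multi-source data selection, as a function of $\gamma$, $\beta$ and the budgets?

We keep the priors and the output rule of [1] and change the sets on which gradients are measured. These sets may exceed the budgets, by an amount small enough to be rounded away without loss. Our contributions are as follows.

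- We introduce a two-phase sampling process and prove that its over-budget samples can be rounded losslessly (Theorem 1).
- We design `TPSG`, which samples one training set per iteration and has an iteration bound logarithmic in the size of the dataset (Theorem 2). Its ratio strictly exceeds every earlier entry of Table 1 for all $\gamma<1<\beta$ (Theorem 3).
- We prove the optimality statements of the abstract (Theorem 4). To our knowledge, these are the first oracle lower bounds that capture the dependence on $\beta$ or on the budgets.

**Table 1.** Approximation ratios, up to an arbitrarily small loss. Here $\phi=\gamma^2+\beta(1-\gamma)$ and $\zeta=\max\{\gamma,2-\beta\}$. The last three columns are for the indicated $(\gamma,\beta)$.

| Method | Ratio | Order at $(1/c,c)$ | $(0.5,2)$ | $(0.1,3)$ |
|---|---|---|---|---|
| `ReSGD` [1] | $\gamma^2/(\beta+\phi)$ | $c^{-3}$ | 0.077 | 0.0018 |
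| Distorted local search [2], Multinoulli-SCG [4] | $\gamma^2(1-e^{-\phi})/\phi$ | $c^{-3}$ | 0.143 | 0.0034 |
| Residual random greedy [2] | $\gamma/(\gamma+\beta)$ | $c^{-2}$ | 0.200 | 0.0323 |
| Poisson exchange [3] | $1-\big(\frac{\zeta}{2-\zeta}\big)^{\gamma\zeta/(2-2\zeta)}$ | $c^{-2}\ln c$ | 0.240 | 0.0162 |
| **`TPSG`, any budgets** | $\rho_1$ | $c^{-3/2}$ | ≥ 0.285 | ≥ 0.0358 |
| **`TPSG`, budgets ≥ 100** | $\rho_{100}$ | $c^{-102/101}$ | ≥ 0.341 | ≥ 0.0725 |

## 2 Multi-Source Data Selection: From Bilevel Problems to Set Functions

### 2.1 The Problem and the Oracle Model

The dataset $\mathcal D$ has $n\ge2$ points and is partitioned into sources $\mathcal D_1,\dots,\mathcal D_h$ with budgets $1\le K_i\le|\mathcal D_i|$. Put $r=\sum_iK_i$. A set $S$ is *feasible* if $|S\cap\mathcal D_i|\le K_i$ for all $i$.

The utility $f(S)$ is the reduction in upper-level loss obtained by training on $S$, written $U(\boldsymbol\theta^*(S))$ in [1]. We assume that $f$ is monotone and $f(\emptyset)=0$. We write $f(X\mid A)=f(A\cup X)-f(A)$ and let $\mathrm{OPT}$ be the largest value of a feasible set.

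**Definition 1** ([2]). The function $f$ is *$(\gamma,\beta)$-weakly submodular* if, for all $A\subseteq B$ and $X=B\setminus A$,
$$\sum_{e\in X}f(e\mid A)\ge\gamma f(X\mid A),\qquad \sum_{e\in X}f(e\mid B-e)\le\beta f(X\mid A).\tag{1}$$

We call these the *lower* and the *upper* inequality. If either parameter equals one, then $f$ is submodular, so we assume $0<\gamma<1<\beta$.

Let $\rho_K^*=\rho_K^*(\gamma,\beta)$ be the supremum of the ratios that a randomized algorithm can guarantee in expectation, with polynomially many evaluations of $f$, on all instances whose budgets are at least $K$. Thus $\rho_1^*$ refers to arbitrary budgets. The quantity $\rho_K^*$ is nonincreasing in $\beta$.

### 2.2 Categorical Priors

Let $\pi_i$ be a probability distribution on $\mathcal D_i$. Drawing $K_i$ independent points from each $\pi_i$ gives a feasible set, whose expected utility we denote by $\Psi(\pi)$ [1, 4].

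`ReSGD` runs projected stochastic gradient steps on this relaxation. Theorem 3 of [1] states that after $T$ steps its output has expected utility at least
$$\frac{\gamma^2}{\beta+\phi}\,\mathrm{OPT}-O\Big(\sqrt{nK_{\max}^2/T}\Big).$$
As in the proof of that theorem, we assume exact access to the marginals $f(e\mid S)$.

## 3 A New Sampling Scheme via Two-Phase Poisson Clocks

Give source $i$ exactly $K_i$ *slots*, each with an independent Poisson clock of rate one. Fix a *schedule* $0<t_1\le t_2$.

- During $[0,t_1]$, every slot is *open*.
- During $(t_1,t_2]$, a slot is open only while it is empty.

When the clock of an open slot of source $i$ rings, the slot receives an independent draw from $\pi_i$. Let $S_t$ be the set of all points drawn by time $t$.

In the first phase, the process competes with the whole optimal solution, but it may exceed the budgets. In the second phase no slot overflows further. The process then competes with a shrinking part of the optimum, and $\beta$ controls how fast that part loses value.

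### 3.1 Lossless Rounding of Over-Budget Samples

The amount of overflow we can afford is determined by a question about sequences.

**Definition 2.** A nondecreasing sequence $0=a_0,a_1,\dots$ with increments $d_m=a_{m+1}-a_m$ is *regular* if, for all $m\ge0$ and $j\ge1$,
$$jd_m\ge\gamma(a_{m+j}-a_m),\qquad jd_{m+j-1}\le\beta(a_{m+j}-a_m).\tag{2}$$
A random count $N$ is *$k$-safe* if $\mathbb E\,a_N\le a_k$ for every regular sequence. Let $\tau_k$ be the supremum of all $t$ for which $\mathrm{Poi}(kt)$ is $k$-safe.

By monotonicity and continuity, $\mathrm{Poi}(kt)$ is $k$-safe for every $t\le\tau_k$.

Next put $\Gamma_0=0$, $\Gamma_1=1$, and
$$\Gamma_m=\min\Big\{\frac m\gamma,\ \prod_{j=2}^m\frac j{j-\beta}\Big\}\quad(m\ge2),\qquad u(t)=\mathbb E\,\Gamma_{\mathrm{Poi}(t)},$$
where the product is left out if $\beta\ge2$. Let $t^\circ$ be the solution of $u(t)=1$. Since $\Gamma_m\ge m$, we have $t^\circ\le1$. We use two kinds of schedules.

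- **Type I:** $t_1=t_2\le\min_i\tau_{K_i}$.
- **Type II:** $0<t_1\le t^\circ$ and $e^{-t_2}=u(t_1)-1+e^{-t_1}$.

In a Type II schedule the right-hand side lies in $(0,e^{-t_1}]$, so $t_1\le t_2<\infty$.

**Theorem 1** (Proof in Appendix B). *For every $\pi$ and every schedule of Type I or II, we have $\mathbb E f(S_{t_2})\le\Psi(\pi)$. Moreover,*
$$\max\Big\{\frac{\gamma^{1/(k+1)}}e,\ \ 1-\sqrt{\frac{1+2\ln(1/\gamma)}k}-\frac1k\Big\}\le\tau_k\le1.\tag{3}$$

## 4 Stochastic Gradient Ascent via Two-Phase Sampling

Our algorithm measures marginals at a random time of the process. Put $v_1=\frac\gamma{\gamma+\beta}\big(1-e^{-(\gamma+\beta)(t_2-t_1)}\big)$ and define the positive weight
$$w(t)=\begin{cases}(1-v_1)e^{-\gamma(t_1-t)}+\beta v_1\dfrac{e^{-\gamma(t_1-t)}-e^{-\beta(t_1-t)}}{\beta-\gamma},&0\le t\le t_1,\\[3mm]\dfrac{\beta+\gamma e^{-(\gamma+\beta)(t_2-t)}}{\gamma+\beta},&t_1\le t\le t_2.\end{cases}$$

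> **Algorithm 1: Two-Phase Stochastic Gradient (`TPSG`)**
>
> **Input:** sources, budgets, a schedule $(t_1,t_2)$, a step size $\eta$, a number of iterations $T$.
>
> 1. Let each $\pi_i^{(0)}$ be uniform on $\mathcal D_i$.
> 2. For $j=0,\dots,T-1$:
>    - Draw $t\in[0,t_2]$ with density proportional to $w$, and simulate $S_t$ under $\pi^{(j)}$.
>    - Let $k_i$ be the number of open slots of source $i$ at time $t$. For $e\in\mathcal D_i$, set $\hat g^{(j)}_{i,e}=\frac{k_i}{K_i}f(e\mid S_t)$.
>    - Set $\pi^{(j+1)}_{i,e}\propto\pi^{(j)}_{i,e}\exp\big(\eta\,\hat g^{(j)}_{i,e}\big)$.
> 3. Pick $j\in\{0,\dots,T-1\}$ uniformly. Return the set $S$ formed by $K_i$ independent draws from each $\pi_i^{(j)}$.

### 4.1 An Improved Approximation Guarantee

The ratio of a schedule is
$$\rho(t_1,t_2)=1-e^{-\gamma t_1}+\frac{\gamma}{\gamma+\beta}\cdot\frac{\beta e^{-\beta t_1}-\gamma e^{-\gamma t_1}}{\beta-\gamma}\cdot\Big(1-e^{-(\gamma+\beta)(t_2-t_1)}\Big).\tag{4}$$

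**Theorem 2** (Proof in Appendix C). *Let $f$ be monotone and $(\gamma,\beta)$-weakly submodular, and take a schedule of Type I or II. Let $M$ be either an upper bound on all marginals or the number $4r\max_ef(\{e\})/\gamma$. With $\eta=\sqrt{8\ln n/T}/M$, Algorithm 1 returns a feasible set with*
$$\mathbb E f(S)\ge\rho(t_1,t_2)\,\mathrm{OPT}-t_2\,rM\sqrt{\frac{\ln n}{2T}}.$$

**Remark 1.** Treat $h$, the marginal bound and the schedule as constants. Then additive error $\epsilon$ takes $O(K_{\max}^2\ln n/\epsilon^2)$ iterations, against $O(K_{\max}^2n/\epsilon^2)$ in [1]. Each iteration needs the marginals at one set instead of $h$ sets. With the second choice of $M$, polynomially many queries give the ratio $\rho(t_1,t_2)-\epsilon$, because $f(\{e\})\le\mathrm{OPT}$.

Let $\rho_K=\rho_K(\gamma,\beta)$ be the supremum of (4) over all Type II schedules and the schedule $t_1=t_2=\inf_{k\ge K}\tau_k$. Theorem 2 gives $\rho_K\le\rho_K^*$.

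**Theorem 3** (Proof in Appendix C). *For all $\gamma<1<\beta$ and $K\ge1$, the ratio $\rho_K$ is strictly larger than each of the four earlier ratios in Table 1.*

### 4.2 Optimality in the Value Oracle Model

To state the exact threshold, fix $K$ and define
$$a^*_m=1-\prod_{j=0}^{m-1}\Big(1-\frac\gamma{K+1-j}\Big)\quad(m\le K),\qquad a^*_m=\frac m{K+1}\quad(m>K).\tag{5}$$
Let $\bar\tau_K$ be the unique solution of $\mathbb E\,a^*_{\mathrm{Poi}(Kt)}=a^*_K$.

**Theorem 4** (Proof in Appendices D and E).

**(a) Arbitrary budgets.** *As $\gamma\to0$, uniformly in $\beta\ge2$, both $\rho_1$ and $\rho_1^*$ equal*
$$(1+o(1))\Big(\gamma^{3/2}+\frac\gamma\beta\,e^{-\beta\sqrt\gamma}\Big).$$
*For $1<\beta<2$ and all sufficiently small $\gamma$, we have $\rho_1^*\le1.1\,\rho_1$.*

**(b) All parameters.** *For all $\gamma<1<\beta$, both $\rho_K$ and $\rho_K^*$ are $\Theta\big(\gamma/\beta+\gamma^{1+1/(K+1)}\big)$, with constants that depend only on $K$.*

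**(c) An exact threshold.** *For every $K$ there is $\gamma_K>0$ such that, for $\gamma\le\gamma_K$ and $\beta\ge1/\gamma$,*
$$\rho_K=\rho_K^*=1-e^{-\gamma\bar\tau_K}.$$
*As $\gamma\to0$, we have $\bar\tau_K\sim\frac1K\big(\gamma\,(K+1)!\sum_{j=2}^{K+1}1/j\big)^{1/(K+1)}$.*

**(d) Large budgets.** *For fixed $\gamma<1<\beta$ and $K\to\infty$, both $\rho_K$ and $\rho_K^*$ equal $1-e^{-\gamma}-\Theta(K^{-1/2})$.*

*The upper bounds hold even for algorithms that make $2^{o(n)}$ queries.*

**Remark 2.** Both phases are needed. At $\beta=\gamma^{-1/2}$, formula (4) gives $(1+o(1))\gamma^{3/2}$ for either phase alone, while the optimal ratio is $(1+1/e+o(1))\gamma^{3/2}$. Part (a) also shows that residual random greedy is asymptotically optimal for $2\le\beta=o(\gamma^{-1/2})$. Part (c) settles the class of $(1/c,c)$-weakly submodular functions, which contains the example of [1], for every $K$ and all large $c$.

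## 5 Conclusion

Measuring gradients on slightly over-budget sets improves the approximation ratio of multi-source data selection for every $\gamma<1<\beta$. The ratio approaches $1-e^{-\gamma}$ at the optimal rate as the budgets grow. For each fixed minimum budget it has the optimal order, and it is asymptotically or exactly optimal in the ranges of Theorem 4(a) and (c).

# Appendix

**Contents.** A. Related Work. B. Proof of Theorem 1. C. Proofs of Theorems 2 and 3. D. Construction of Hard Instances. E. Proof of Theorem 4. F. Limitations and Broader Impact.

## A Related Work

**Weakly Submodular Maximization.** Under a cardinality constraint, greedy attains $1-e^{-\gamma}$ [5], and this is optimal [7]. Under a matroid constraint, the ratio of greedy vanishes as the rank grows [8, 9]. The first rank-independent ratio was proved in [6] for the residual random greedy algorithm of [12]. Thiery and Ward [2] introduced $\beta$. The strongest earlier results for our problem are their ratio $\gamma/(\gamma+\beta)$ and the ratio of Fu et al. [3]. Both hold for general matroids.

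**Algorithmic Techniques.** The priors and the output rule come from [1, 4]. Our first phase is a Poisson version of continuous greedy [10], and Poisson clocks drive the exchange algorithms of [11, 3]. The analysis of our second phase is a continuous-time form of the residual greedy argument in [2]. Fu et al. [3] use the upper inequality to bound the joint gain of two points when $\beta<2$; the product in $\Gamma_m$ extends this to $m$ points. Weighting gradients over time follows the non-oblivious methods of [13, 14, 4].

**Oracle Lower Bounds.** Hiding a random optimum goes back to [15]. Interpolating between a symmetric function and one that reveals the optimum is an idea from the symmetry gap method [16]. Appendix D adapts it so that both inequalities in (1) are preserved.

## B Proof of Theorem 1

### B.1 Lossless Rounding

**Lemma 1.** *Let $R$ be a random set, and let $e_1,e_2,\dots$ be i.i.d. points independent of $R$. Then $a_m=\mathbb E f(\{e_1,\dots,e_m\}\mid R)$ is regular.*

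*Proof.* Put $A=R\cup\{e_1,\dots,e_m\}$ and $B=A\cup\{e_{m+1},\dots,e_{m+j}\}$. The lower inequality gives $\gamma f(B\mid A)\le\sum_{l=m+1}^{m+j}f(e_l\mid A)$, and each summand has mean $d_m$.

Deleting one of the $j$ new draws changes $B$ only if that draw lies outside $A$ and differs from the other new draws. So the $j$ deletion losses sum to at most $\sum_{e\in B\setminus A}f(e\mid B-e)\le\beta f(B\mid A)$. Each loss has mean $d_{m+j-1}$. ∎

Consider a group of i.i.d. draws whose size is $k$-safe, where the size, the draws and the rest of the set are independent. By Lemma 1, replacing the group by exactly $k$ draws cannot decrease the expected utility.

In a Type I schedule, source $i$ makes $\mathrm{Poi}(K_it_2)$ draws, which is $K_i$-safe. Replacing the sources one at a time gives $\mathbb E f(S_{t_2})\le\Psi(\pi)$.

For Type II, apply (2) with starting index $0$. This gives $\gamma a_m\le ma_1$ and $(m-\beta)a_m\le ma_{m-1}$, hence $a_m\le\Gamma_ma_1$. The number $N$ of draws in a slot has the law $\mathrm{Poi}(t_1)$, with mass $e^{-t_1}-e^{-t_2}$ moved from $0$ to $1$. Therefore
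$$\mathbb E\,\Gamma_N=u(t_1)+e^{-t_1}-e^{-t_2}=1,$$
and $N$ is $1$-safe. Replacing the slots one at a time proves the claim.

### B.2 Bounds on the Safe Times

The regular sequence $a_m=m$ shows that $\tau_k\le1$. For the lower bounds, we claim that a Poisson count $N$ is $k$-safe whenever
$$\sum_{m=0}^{k-1}\frac{\gamma\Pr[N\le m]}{\mathbb E[(N-m)\mathbf 1_{N>k}]}\ge1.\tag{6}$$
Indeed, let $Y=\mathbb E(a_N-a_k)^+$. For each $m<k$, (2) gives $\gamma Y\le d_m\,\mathbb E[(N-m)\mathbf 1_{N>k}]$. So (6) yields
$$\mathbb E(a_k-a_N)^+=\sum_{m<k}d_m\Pr[N\le m]\ge Y,$$
which is the claim. Now let $N\sim\mathrm{Poi}(kt)$.

First take $t=\gamma^{1/(k+1)}/e$. Markov's inequality gives $\Pr[N\le k-1]\ge1/2$. Using $(k+1)!\ge e\,((k+1)/e)^{k+1}$,
$$\mathbb E[(N-k+1)\mathbf 1_{N>k}]\le2\,\mathbb E\binom N{k+1}=\frac{2(kt)^{k+1}}{(k+1)!}\le\frac{2\gamma}{e^2}.$$
So the term $m=k-1$ alone proves (6).

Next take $t=1-j/k$ with $j=\lceil\sqrt{k(1+2\ln(1/\gamma))}\rceil$. We may assume $j<k$. The mean $kt$ is an integer, so it is a median of $N$. For each of the $j$ indices $kt\le m<k$, we have $\Pr[N\le m]\ge1/2$ and
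$$\mathbb E[(N-m)\mathbf 1_{N>k}]\le\mathbb E[(N-kt)\mathbf 1_{N>k}]=kt\Pr[N=k]\le\sqrt{\tfrac k{2\pi}}\,e^{-j^2/(2k)}\le\gamma\sqrt{\tfrac k{2\pi}}.$$
The middle inequality uses Stirling's bound and $te^{1-t}\le e^{-(1-t)^2/2}$. Since $j\ge\sqrt k$, the sum in (6) is at least $\sqrt{2\pi}/2>1$. This proves (3). ∎

## C Proofs of Theorems 2 and 3

### C.1 A First-Order Inequality

Fix an optimal set $O$ with exactly $K_i$ points in source $i$. Let $\pi_i^*$ be uniform on $O\cap\mathcal D_i$, and put $Z=\int_0^{t_2}w(t)\,dt$.

**Lemma 2.** *We have $Z\le t_2$. For every $\pi$, the vectors $\hat g_i$ sampled by Algorithm 1 under $\pi$ satisfy*
$$\mathbb E f(S_{t_2})\ge\rho(t_1,t_2)\,\mathrm{OPT}-Z\sum_iK_i\langle\pi_i^*-\pi_i,\mathbb E\hat g_i\rangle.$$

*Proof.* Within each source, match the slots $q$ bijectively with the points $o_q$ of $O$. Let $O_t$ consist of the points whose slots are empty at time $t$. Define
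$$x(t)=\mathbb E f(S_t),\qquad W(t)=\mathbb E f(S_t\cup O_t),\qquad \Delta(t)=\sum_iK_i\langle\pi_i^*-\pi_i,\mathbb E[\hat g_i\mid t]\rangle.$$
The pair $(S_t,O_t)$ is a finite Markov chain, so $x$ and $W$ are continuous, and smooth within each phase.

Each open slot draws at rate one, so $x'(t)=\sum_iK_i\langle\pi_i,\mathbb E[\hat g_i\mid t]\rangle$. For a fixed point $o$, the quantity $\mathbb E[\mathbf 1_{q\text{ open}}f(o\mid S_t)]$ is the same for all slots $q$ of one source. With the lower inequality, this gives
$$x'+\Delta=\mathbb E\sum_{q\text{ open}}f(o_q\mid S_t)\ge\begin{cases}\gamma(\mathrm{OPT}-x),&t<t_1,\\ \gamma(W-x),&t>t_1.\end{cases}\tag{7}$$

In both phases each point of $O_t$ leaves at rate one, and new draws cannot decrease $f$. The upper inequality with $A=S_t$ and $B=S_t\cup O_t$ gives
$$W'\ge-\mathbb E\sum_{o\in O_t\setminus S_t}f\big(o\mid(S_t\cup O_t)-o\big)\ge-\beta(W-x).\tag{8}$$

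Put $v(t)=v_1e^{-\beta(t_1-t)}$ for $t\le t_1$, and $v=1-w$ for $t\ge t_1$. Both $v$ and $w$ are continuous and nonnegative. Consider the potential
$$V=wx+vW+(1-w-v)\,\mathrm{OPT}.$$

In the first phase, $v'=\beta v$ and $w'=\gamma w-\beta v$. By (7) and (8),
$$V'\ge(\gamma w-\beta v)x+w\big(\gamma(\mathrm{OPT}-x)-\Delta\big)+\beta vW-\beta v(W-x)-\gamma w\,\mathrm{OPT}=-w\Delta.$$
In the second phase, $v'=-w'=\beta v-\gamma w$, so
$$V'\ge(v'+\gamma w-\beta v)(W-x)-w\Delta=-w\Delta.$$

We have $V(t_2)=x(t_2)$ and $V(0)=(1-w(0))\,\mathrm{OPT}=\rho(t_1,t_2)\,\mathrm{OPT}$. Integrating over $[0,t_2]$ proves the inequality. Finally, $w+v$ increases in the first phase and equals one in the second. So $w\le1$ and $Z\le t_2$. ∎

### C.2 Proof of Theorem 2

We first check that $\mathbb E\|\hat g_i\|_\infty^2\le M^2$. This is immediate for the first choice of $M$. For the second, the lower inequality gives
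$$f(e\mid S_t)\le f(S_t+e)\le(|S_t|+1)\max_{e'}f(\{e'\})/\gamma.$$
The size $|S_t|$ is at most $r$ plus a $\mathrm{Poi}(rt_1)$ variable, and $t_1\le1$. Hence $\mathbb E(|S_t|+1)^2\le16r^2$.

Now apply the standard analysis of exponential weights [17] to source $i$. The quantity $\ln\sum_e\exp(\eta\sum_{l<j}\hat g^{(l)}_{i,e})$ is at most $\ln n$ for $j=0$. By Hoeffding's lemma, step $j$ increases it by at most $\eta\langle\pi_i^{(j)},\hat g_i^{(j)}\rangle+\eta^2\|\hat g_i^{(j)}\|_\infty^2/8$. For $j=T$ it is at least $\eta\sum_l\langle\pi_i^*,\hat g_i^{(l)}\rangle$. Therefore
$$\frac1T\,\mathbb E\sum_{j<T}\langle\pi_i^*-\pi_i^{(j)},\hat g_i^{(j)}\rangle\le\frac{\ln n}{\eta T}+\frac{\eta M^2}8=M\sqrt{\frac{\ln n}{2T}}.$$
The output satisfies $\mathbb E f(S)=\frac1T\sum_j\mathbb E\Psi(\pi^{(j)})$. Apply Theorem 1 and Lemma 2 conditionally on each $\pi^{(j)}$, and average over $j$. ∎

### C.3 Proof of Theorem 3

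The schedule $t_1=t_2=t^\circ$ is of Type II, so $\rho_K\ge1-e^{-\gamma t^\circ}$.

*`ReSGD` and distorted local search.* Since $u(t)<t/\gamma$, we have $t^\circ>\gamma$. The function $(1-e^{-z})/z$ is decreasing and at least $1/(1+z)$. As $\phi\ge\gamma^2$,
$$\rho_K>1-e^{-\gamma^2}\ge\gamma^2\,\frac{1-e^{-\phi}}\phi\ge\frac{\gamma^2}{\beta+\phi}.$$

*Poisson exchange.* We have $\Gamma_m\le m\zeta^{1-m}$. This is clear if $\zeta=\gamma$. If $\zeta=2-\beta$, it follows from $\frac j{j-\beta}\le\frac j{j-1}\cdot\frac1{2-\beta}$. With $\chi=1/\zeta-1$, we obtain
$$u(t)\le te^{\chi t}<\frac{e^{2\chi t}-1}{2\chi}.$$
Thus $t^\circ>\ln(1+2\chi)/(2\chi)$. So $\rho_K>1-(1+2\chi)^{-\gamma/(2\chi)}$, which is the ratio of [3].

*Residual random greedy.* Let $t_1\to0$ in a Type II schedule. Then $e^{-t_2}=O(t_1^2)$. Since $\gamma+\beta>1$, the last factor in (4) is $1-o(t_1^2)$. Expanding the other terms gives
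$$\rho(t_1,t_2)=\frac\gamma{\gamma+\beta}\Big(1+\frac{\beta^2t_1^2}2+o(t_1^2)\Big),$$
which exceeds $\gamma/(\gamma+\beta)$ for small $t_1$. ∎

## D Construction of Hard Instances

Fix $\gamma$, $\beta$ and $K$. Take $h$ sources, each of size $L$ and budget $K$, so that $r=hK$. A hidden set $O$ has $K$ points in each source, and $s(S)=|S\cap O|/r$. Throughout, $A\subseteq B$ and $X=B\setminus A$.

A hard instance combines a *decoy*, which the algorithm sees, with a *prize*, which it sees only after finding a noticeable part of $O$.

We use a small parameter $\varepsilon$. We write $x\lesssim y$ if $x\le y+\delta|X|/r$, where $\delta=\delta(\varepsilon,h)$ satisfies $\lim_{\varepsilon\to0}\limsup_{h\to\infty}\delta=0$ and does not depend on $L$, $O$ or the sets involved. We write $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. In this appendix, constants in $O(\cdot)$ do not depend on $\varepsilon$, $h$ or $L$.

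**Definition 3.** A set function, given for all $h$ and $L$, is *tame* if it is monotone, vanishes on $\emptyset$, has marginals $O(1/r)$, and satisfies (1) up to $\lesssim$.

- A *decoy* is a tame function $D$ that does not depend on $O$ and satisfies
$$\sum_{e\in X}D(e\mid A)\gtrsim\gamma D(X\mid A')\quad\text{whenever }A'\subseteq A,\ |A\setminus A'|\le\varepsilon r.\tag{9}$$
It has *cost* $c$ if $D\le c$ on all feasible sets.
- A *prize* is a tame function $P$ of $S\cap O$ with $P(O)=1$, such that $P(X\mid A)\lesssim P(X)$ whenever $s(A)\le\varepsilon$.
- $D$ *covers* $P$ if $\sum_{e\in X}D(e\mid A)\gtrsim P(X)$ whenever $X\subseteq O$.

The function $|S|/r$ is a decoy of cost one. Finite nonnegative combinations of decoys are decoys, and their costs add.

### D.1 From Decoys to Oracle Lower Bounds

**Lemma 3.** *If a decoy of cost $c$ covers a prize, then $\rho_K^*\le1-e^{-\gamma c}$. This bound holds for algorithms with $2^{o(n)}$ queries.*

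*Proof.* **Step 1: two tame functions.** Put
$$F_0(S)=1-e^{-\gamma D(S)},\qquad F_1(S)=1-e^{-\gamma D(S\setminus O)}(1-P(S)).$$
Both have the form $G=1-e^{-\gamma D'}(1-P')$, with $D'$ and $P'$ tame and $P'\le1$. Define the linearization at a set $S$ by
$$\widetilde G_S(X\mid A)=e^{-\gamma D'(S)}\big[\gamma(1-P'(S))\,D'(X\mid A)+P'(X\mid A)\big].$$
The inequalities $1-e^{-z}\le z\le e^z-1$ give
$$\widetilde G_B(X\mid A)\le G(X\mid A)\le\widetilde G_A(X\mid A).\tag{10}$$
For $|X|=1$, the outer terms differ by $O(r^{-2})$. So $G$ inherits the lower inequality through $\widetilde G_A$ and the upper inequality through $\widetilde G_B$. Thus $F_0$ and $F_1$ are tame.

**Step 2: a mixed inequality.** Suppose $s(A)\le\varepsilon$. Apply (9) to $X\setminus O$ with $A'=A\setminus O$, and the covering property to $X\cap O$. This gives
$$\sum_{e\in X}D(e\mid A)\gtrsim\gamma D(X\setminus O\mid A\setminus O)+P(X\mid A).$$
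Since $D(A)-D(A\setminus O)=O(\varepsilon)$, the upper bound in (10) for $F_1$ yields
$$\sum_{e\in X}F_0(e\mid A)\approx\gamma e^{-\gamma D(A)}\sum_{e\in X}D(e\mid A)\gtrsim\gamma F_1(X\mid A).\tag{11}$$

**Step 3: interpolation.** Let $\lambda_S=0$ for $s(S)\le\varepsilon^2$ and $\lambda_S=1$ for $s(S)\ge\varepsilon$. In between, let $\lambda_S$ be linear in $\ln s(S)$. Put $F(S)=(1-\lambda_S)F_0(S)+\lambda_SF_1(S)$. Then
$$F(X\mid A)=(1-\lambda_B)F_0(X\mid A)+\lambda_BF_1(X\mid A)+(\lambda_B-\lambda_A)\big(F_1(A)-F_0(A)\big).$$
The functions $F_0$ and $F_1$ agree on $A\setminus O$, so $|F_1(A)-F_0(A)|=O(s(A))$. Also
$$s(A)(\lambda_B-\lambda_A)\le\frac{s(B)-s(A)}{\ln(1/\varepsilon)}.$$
Therefore
$$F(X\mid A)\approx(1-\lambda_B)F_0(X\mid A)+\lambda_BF_1(X\mid A).\tag{12}$$

Applying (12) to each pair $B-e\subseteq B$ and to $A\subseteq B$ shows that $F$ satisfies the upper inequality up to $\lesssim$.

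For the lower inequality, note that $\lambda_{A+e}-\lambda_A\to0$ uniformly as $h\to\infty$. So (12) gives
$$\sum_{e\in X}F(e\mid A)\approx\sum_{e\in X}\Big[(1-\lambda_B)F_0(e\mid A)+(\lambda_B-\lambda_A)F_0(e\mid A)+\lambda_AF_1(e\mid A)\Big].$$
The middle term vanishes unless $s(A)\le\varepsilon$, and in that case (11) applies to it. By Step 1 and (12), the right-hand side is $\gtrsim\gamma F(X\mid A)$. Equation (12) also gives $F(e\mid A)\gtrsim0$.

**Step 4: removing the errors.** Fix $\kappa>0$ and put $\hat F(S)=F(S)+\kappa|S|/r$. The added term creates slack $\kappa\min\{1-\gamma,\beta-1\}\,|X|/r$ in both inequalities, and it adds $\kappa/r$ to every marginal. So for small $\varepsilon$ and all large $h$, the function $\hat F$ is monotone and satisfies (1) exactly.

Let $f=\min\{1,\hat F\}$. If $\hat F(X\mid A)=0$, then (1) is trivial for $f$. Otherwise put $z=f(X\mid A)/\hat F(X\mid A)$. Concavity of $\min\{1,\cdot\}$ gives, for $e\in X$,
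$$f(e\mid A)\ge z\hat F(e\mid A),\qquad f(e\mid B-e)\le z\hat F(e\mid B-e).$$
Hence $f$ satisfies (1). Moreover, $f(\emptyset)=0$ and $f(O)=1$.

**Step 5: indistinguishability.** Choose $O$ uniformly at random. The function $\bar f(S)=\min\{1,F_0(S)+\kappa|S|/r\}$ does not depend on $O$. It differs from $f(S)$ only if $|S|<r/\kappa$ and $|S\cap O|>\varepsilon^2r$. For a fixed $S$, this has probability at most $2^{r/\kappa}(K/L)^{\varepsilon^2r}$. That is at most $2^{-r}$ when $L$ is a large constant.

Fix the random bits of an algorithm with $q$ queries, and run it on $\bar f$. With probability at least $1-(q+1)2^{-r}$, the functions $f$ and $\bar f$ agree on all its queries and on its output. So its expected value on $f$ is at most
$$1-e^{-\gamma c}+\kappa+(q+1)2^{-r}.$$
Since $r=Kn/L$ and $\kappa$ is arbitrary, the lemma follows. ∎

### D.2 Prizes

**Lemma 4.** *Let $p:[0,1]\to[0,1]$ be convex and continuously differentiable, with $p(0)=0$, $p(1)=1$, $sp'(s)\le\beta p(s)$ and $(1-s)p'(s)\ge\gamma(1-p(s))$. Then $p(s(S))$ is a prize. If $\xi:=2\gamma(1+\ln\beta)\le1$, there is such a function with*
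$$p(s)\le s^\beta+\xi s.\tag{13}$$

*Proof.* Put $s_0=s(A)$ and $s_1=s(B)$, and assume $s_0<s_1$. A point of $X\cap O$ has marginal at least $p'(s_0)/r$ at $A$, and removing it from $B$ loses at most $p'(s_1)/r$. By convexity, the slope of the chord over $[s_0,s_1]$ lies between $p(s_1)/s_1$ and $(1-p(s_0))/(1-s_0)$. This proves (1). The remaining condition on a prize follows from the uniform continuity of $p'$.

For (13), let $\psi(s)=\int_0^s\min\{\beta,1/(1-z)\}\,dz$, so that $\psi(1)=1+\ln\beta$. Put
$$p(s)=\frac{s^\beta+2\gamma\psi(s)}{1+\xi}.$$
Convexity of $\psi$ gives (13). The bound $sp'\le\beta p$ follows from $s\psi'(s)\le\beta s\le\beta\psi(s)$. Finally, let $m=\min\{\beta(1-s),1\}$. Then
$$(1+\xi)(1-p(s))\le m+\xi m\le2m,\qquad(1+\xi)(1-s)p'(s)\ge2\gamma m.\qquad∎$$

The decoy $|S|/r$ covers the prize $p(s)=s$. So for all parameters,
$$\rho_K^*\le1-e^{-\gamma}.\tag{14}$$

The next prize is small as soon as a few sources are missed entirely. Let $x(X)$ be the fraction of sources disjoint from $X$.

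**Lemma 5.** *Let $q=1+(\beta-1)/K$ and $Q=q^K$. If $Q\le1/\gamma$, there is a prize such that, for all $X\subseteq O$,*
$$P(X)\le\frac{1-x(X)}{1+(Q-1)\,x(X)}.$$

*Proof.* Put
$$Y(S)=\frac1h\sum_iq^{K-|S\cap O\cap\mathcal D_i|}\in[1,Q],\qquad P=\frac{Q/Y-1}{Q-1}.$$
The stated bound follows from $Y(X)\ge1+(Q-1)x(X)$. The function $-Y$ is monotone and submodular, with marginals $O(1/r)$. It suffices to verify (1) for $1/Y$.

For the lower inequality,
$$\sum_{e\in X}\Big(\frac1{Y(A+e)}-\frac1{Y(A)}\Big)\ge\frac{Y(A)-Y(B)}{Y(A)^2}\ge\frac1Q\Big(\frac1{Y(B)}-\frac1{Y(A)}\Big).$$

For the upper inequality, write $\sum_{e\in X}(Y(B-e)-Y(B))=zY(B)$. Then $z\le K(q-1)=\beta-1$, and submodularity gives $Y(A)\ge(1+z)Y(B)$. Hence
$$\sum_{e\in X}\Big(\frac1{Y(B)}-\frac1{Y(B-e)}\Big)\le\frac z{Y(B)}\le(1+z)\Big(\frac1{Y(B)}-\frac1{Y(A)}\Big).$$

Finally, suppose $s(A)\le\varepsilon$. Then $Y(A)-Y(B)\le Y(\emptyset)-Y(X)=O(|X|/r)$ and $Y(A)Y(B)=Y(\emptyset)Y(X)-O(\varepsilon)$. So $P(X\mid A)\lesssim P(X)$. ∎

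### D.3 Decoys

Call a regular sequence *strongly regular* if its increments are eventually equal to a constant $d_\infty$, and $jd_{m'}\ge\gamma(a_{m+j}-a_m)$ for all $m'\ge m$ and $j\ge1$.

Let $N_t\sim\mathrm{Poi}(Kt)$ and $y(t)=\mathbb E\,d_{N_t}$. Then $\mathbb E\,a_{N_t}/K=\int_0^ty(z)\,dz$. For $0\le\alpha<d_\infty$, put
$$c(\alpha)=\frac{a_K}K+\sup_{t\ge0}\Big(\alpha t-\frac{\mathbb E\,a_{N_t}}K\Big).$$

**Lemma 6.** *Let $a$ be strongly regular with increments in $[d_{\min},d_{\max}]$, and let $0\le\alpha<d_\infty$. There are decoys $D_\alpha$, with cost arbitrarily close to $c(\alpha)$, that have the following property. For every $A$ there are $z_1,\dots,z_h\in[d_{\min},d_{\max}]$ with average at least $\alpha$ such that*
$$D_\alpha(e\mid A)=z_i/r+O(r^{-2})\qquad(e\in\mathcal D_i\setminus A).$$
*In particular, for $X\subseteq O$,*
$$\sum_{e\in X}D_\alpha(e\mid A)\gtrsim\max\big\{\alpha-d_{\max}(1-s(X)),\ d_{\min}\,s(X)\big\}.\tag{15}$$

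*Proof.* For a constant $\Lambda>0$, define
$$\ell_t(S)=\frac1r\sum_i\mathbb E\,a_{|S\cap\mathcal D_i|+N_t}-\alpha t,\qquad H(S)=-\frac1\Lambda\ln\int_0^\infty e^{-\Lambda\ell_t(S)}\,dt,$$
and let $D_\alpha=H-H(\emptyset)$. The integral converges because $\alpha<d_\infty$.

Let $\langle\cdot\rangle_S$ be the average over $t$ with density proportional to $e^{-\Lambda\ell_t(S)}$. We have
$$H(X\mid A)=-\tfrac1\Lambda\ln\big\langle e^{-\Lambda\ell_t(X\mid A)}\big\rangle_A=\tfrac1\Lambda\ln\big\langle e^{\Lambda\ell_t(X\mid A)}\big\rangle_B.$$
So Jensen's inequality gives
$$\langle\ell_t(X\mid A)\rangle_B\le D_\alpha(X\mid A)\le\langle\ell_t(X\mid A)\rangle_A.\tag{16}$$
Adding $k$ points to $S$ changes the density by a factor of at most $e^{\Lambda d_{\max}k/r}$ in either direction. Hence, for $|X|=1$, the outer terms of (16) differ by $O(r^{-2})$.

Apply strong regularity source by source. For every $t$ and every $A'\subseteq A$,
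$$\sum_{e\in X}\ell_t(e\mid A)\ge\gamma\,\ell_t(X\mid A'),\qquad\sum_{e\in X}\ell_t(e\mid B-e)\le\beta\,\ell_t(X\mid A).$$
Averaging the second inequality under $\langle\cdot\rangle_B$ gives the upper inequality for $D_\alpha$. Average the first under $\langle\cdot\rangle_A$ and pass to $\langle\cdot\rangle_{A'}$. When $|A\setminus A'|\le\varepsilon r$, this costs $O(\varepsilon)|X|/r$, so (16) gives (9). Thus $D_\alpha$ is a decoy.

By (16), the marginals have the stated form with $z_i=\langle\mathbb E\,d_{|A\cap\mathcal D_i|+N_t}\rangle_A$. The average of the $z_i$ is $\alpha+\langle\partial_t\ell_t(A)\rangle_A$. This is at least $\alpha$, because
$$\int_0^\infty\partial_t\ell_t(A)\,e^{-\Lambda\ell_t(A)}\,dt=\frac{e^{-\Lambda\ell_0(A)}}\Lambda>0.$$
Inequality (15) follows since $X$ has at most $K$ points in each source.

For the cost, let $S$ have $K$ points in every source. Neither $\ell_t(S)$ nor $\ell_t(\emptyset)$ depends on $h$ or $L$. By Laplace's principle, as $\Lambda\to\infty$,
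$$D_\alpha(S)\to\min_t\ell_t(S)-\min_t\ell_t(\emptyset)\le\ell_0(S)-\min_t\ell_t(\emptyset)=c(\alpha).\qquad∎$$

**Lemma 7.** *Let $a$ be strongly regular with $d_{\max}\le1$, and let $0<\alpha_0<d_\infty$. Let $\omega\ge0$ be convex and $\mu$-Lipschitz on $[0,1]$, with $\omega(1)=0$. There are decoys such that*
$$\sum_{e\in X}D(e\mid A)\gtrsim\max\big\{\omega(1-s(X)),\ \omega(x(X))/K\big\}\qquad(X\subseteq O),$$
*with cost arbitrarily close to*
$$\frac{\omega(\alpha_0)}{1-\alpha_0}+\frac{\mu a_K}K+\int_{\{t:\,y(t)<\alpha_0\}}\omega(y(t))\,dt.\tag{17}$$

*Proof.* Put $\lambda=\omega(\alpha_0)/(1-\alpha_0)$. The convex function $\omega_0(x)=(\omega(x)-\lambda(1-x))^+$ vanishes on $[\alpha_0,1]$. So $\omega_0(x)=\int(\alpha-x)^+d\nu(\alpha)$ for a measure $\nu$ on $[0,\alpha_0]$ of mass at most $\mu$.

Suppose first that $\nu$ has finite support, and take $D(S)=\lambda|S|/r+\int D_\alpha(S)\,d\nu(\alpha)$. By Lemma 6, the marginals of $D_\alpha$ over $X$ sum to $\gtrsim(\alpha-(1-s(X)))^+$. Keeping one point from each source that meets $X$ shows that they also sum to $\gtrsim(\alpha-x(X))^+/K$. The first term of $D$ contributes $\lambda s(X)\ge\lambda(1-x(X))/K$. Integrating gives both bounds.

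For the cost, integrate $c(\alpha)\le a_K/K+\int_0^\infty(\alpha-y(t))^+dt$ against $\nu$, and use $\omega_0\le\omega$.

For general $\nu$, round $\alpha$ up to a fine grid in $[0,\alpha_0]$. This preserves the lower bounds. It changes the cost bound arbitrarily little, because $\{t:y(t)<\alpha_0\}$ is bounded. ∎

**Lemma 8.** *If $2\gamma\beta\le1$, then*
$$\rho_1^*\le\frac\gamma\beta\Big(1+3\gamma\beta^2+\frac{\mathbf 1_{\beta<2}}{4e}\Big).$$

*Proof.* Here $K=1$. Take $d_0=\max\{2-\beta,\gamma\beta\}$ and $d_m=\beta$ for $m\ge1$. The resulting sequence $a$ satisfies the second inequality of (2), since $d_0+(j-1)\beta\ge j$ for $j\ge2$. Define
$$D(S)=\frac1h\sum_ia_{|S\cap\mathcal D_i|}+\int_{x(S)}^1(z^{\beta-1}-d_0)^+\,dz.$$
The integral is a nondecreasing concave function of the number of sources that meet $S$, so it is monotone and submodular. Thus $D$ satisfies the upper inequality. All its marginals lie in $[\gamma\beta/h,\beta/h]$, which gives (9).

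Let $X\subseteq O$ have $s_0h$ points in sources disjoint from $A$, and $s_1h$ points elsewhere. Then $s_0\le x(A)$, and
$$\sum_{e\in X}D(e\mid A)\gtrsim s_0\,x(A)^{\beta-1}+\beta s_1\ge s_0^\beta+\beta s_1\ge(s_0+s_1)^\beta.$$
So $D+\xi|S|/r$ covers the prize (13), where $\xi\le2\gamma\beta\le1$. Its cost is at most
$$\int_0^1\max\{z^{\beta-1},2-\beta\}\,dz+3\gamma\beta.$$
For $\beta\ge2$, the integral is $1/\beta$. For $\beta=1+b<2$, it is $\frac1\beta\big(1+b(1-b)^{1+1/b}\big)\le\frac1\beta\big(1+\frac1{4e}\big)$. Lemma 3 completes the proof. ∎

## E Proof of Theorem 4

**Lemma 9.** *If $\gamma\le1/(K+1)$ and $\beta\ge K+1$, the sequence $a^*$ in (5) is strongly regular. Its increments lie in $[\frac\gamma{K+1},\gamma]$ for $m<K$ and in $[\frac1{K+1},1]$ for $m\ge K$, and $d_\infty=\frac1{K+1}$.*

*Proof.* For $m\le K$, let $\sigma_m=(1-a_m^*)/(K+1-m)$ be the slope of the chord from $m$ to $K+1$. For $m<K$ we have $\sigma_{m+1}/\sigma_m=(K+1-m-\gamma)/(K-m)\ge1$. Hence
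$$\tfrac1{K+1}=\sigma_0\le\dots\le\sigma_K\le1.$$
The increments are $d_m=\gamma\sigma_m$ for $m<K$, then $d_K=\sigma_K$, and $1/(K+1)$ afterwards.

So $a^*$ is convex up to $K+1$, and the steepest chord starting at $m\le K$ has slope $\sigma_m$. Every increment from index $m$ on is at least $\gamma\sigma_m$. Beyond $K+1$ the sequence is linear. This proves $jd_{m'}\ge\gamma(a^*_{m+j}-a^*_m)$ for $m'\ge m$.

For the second inequality of (2), a chord ending at or before $K+1$ has length $j\le\beta$, which suffices. A chord ending later has slope at least $1/(K+1)$, which is its last increment. ∎

### E.1 Arbitrary Budgets

For $1<\beta<2$, combine Lemma 8 with $\rho_1\ge\gamma/(\gamma+\beta)$ and $1+1/(4e)<1.1$.

For $\beta\ge2$, the target value is $\gamma^{3/2}(1+e^{-b}/b)$ with $b=\beta\sqrt\gamma$. By passing to subsequences, it suffices to treat $\gamma\to0$ with $b\to b_0\in[0,\infty]$.

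**Case $b_0=0$.** The target is asymptotic to $\gamma/\beta$. Theorem 3 and Lemma 8 give the two bounds.

**Case $0<b_0<\infty$.** Here $u(t)=t+(1/\gamma-1)\,t(1-e^{-t})$. Take the Type II schedule with $t_1=z\sqrt\gamma$, for a fixed $z\in(0,1)$. Then $e^{-t_2}\to z^2$. Since $\beta\to\infty$, the last factor in (4) tends to one, and
$$\rho(t_1,t_2)/\gamma^{3/2}\to z+e^{-b_0z}/b_0.$$
Letting $z\to1$ gives the lower bound.

For the upper bound, apply Lemma 7 with $K=1$, the sequence $a^*$, $\alpha_0=1/4$, and
$$\omega(x)=\max\{(1-x)^\beta,\ 1-\mu x\},\qquad\mu=(1-e^{-b})/\sqrt\gamma.$$
For small $\gamma$ we have $4\le\mu<\beta$. So $\omega$ is $\mu$-Lipschitz and $\omega(1)=0$. After adding $\xi|S|/r$, the decoy covers the prize (13).

We now evaluate (17). Put $m=1-e^{-b_0}$. Both $\xi$ and $\omega(1/4)=(3/4)^\beta$ are $o(\sqrt\gamma)$. Since $a_1^*=\gamma/2$, the middle term is $(m/2+o(1))\sqrt\gamma$.

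The increments of $a^*$ are $\frac\gamma2,\,1-\frac\gamma2,\,\frac12,\,\frac12,\dots$, so $y(z\sqrt\gamma)/\sqrt\gamma\to z$ for each fixed $z$. Also $y(t)\ge(1-e^{-t})/2$. So on $\{y<1/4\}$ we have $t<\ln2$ and $y(t)\ge t/4$. Since $\omega(x)\le e^{-\mu x}$, dominated convergence gives
$$\frac1{\sqrt\gamma}\int_{\{y<1/4\}}\omega(y(t))\,dt\to\int_0^\infty\max\{e^{-b_0z},1-mz\}\,dz=1-\frac m2+\frac{e^{-b_0}}{b_0}.$$
The last equality holds because the two functions cross at $z=0$ and $z=1$. The total cost is $(1+e^{-b_0}/b_0+o(1))\sqrt\gamma$, and Lemma 3 gives the upper bound.

**Case $b_0=\infty$.** We have $t^\circ\sim\sqrt\gamma$, so $\rho_1\ge(1-o(1))\gamma^{3/2}$. Since $\rho_1^*$ is nonincreasing in $\beta$, the upper bound follows from the previous case with $b_0$ arbitrarily large. ∎

### E.2 All Parameters

Theorem 3 and (3) give
$$\rho_K\ge\max\big\{\gamma/(2\beta),\ 1-\exp(-\gamma^{1+1/(K+1)}/e)\big\}.$$

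For the upper bound, monotonicity in $\beta$ lets us assume $\beta\le\gamma^{-1/(K+1)}$. We must then show $\rho_K^*=O(\gamma/\beta)$. If $\beta<K+1$, use (14). If $K=1$ and $\beta\ge2$, use Lemma 8.

Let $K\ge2$ and $\beta\ge K+1$. In Lemma 5 we have $\max\{2,\beta/K\}\le q\le\beta$, so $Q\gamma\le1/\beta$ and the lemma applies.

Take $d_m=\gamma$ for $m<K$ and $d_m=1$ for $m\ge K$. This sequence is strongly regular: all increments lie in $[\gamma,1]$, and a chord of length $j$ ending after $K$ rises by at least $\max\{1,j-K\}\ge j/(K+1)$.

Apply Lemma 7 with $\alpha_0=1/2$, $\omega(x)=(1-x)/(1+(Q-1)x)$ and $\mu=Q$. Then $K$ times the resulting decoy covers the prize of Lemma 5.

Since $y(t)\ge\Pr[N_t\ge K]$, the set $\{y<1/2\}$ lies in a bounded interval that depends only on $K$. On that interval, $y(t)\ge c_Kt^K$ for a constant $c_K>0$. By (17), up to an arbitrarily small error, the cost is at most
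$$K\Big(\frac2{Q+1}+Q\gamma+\int_0^\infty\frac{dt}{1+c_K(Q-1)t^K}\Big)=O(Q^{-1/K}+Q\gamma)=O(1/\beta).$$
Lemma 3 completes the proof. ∎

### E.3 The Exact Threshold

Fix $K$, let $\gamma\to0$, and write $\bar\tau=\bar\tau_K$. We have $a_K^*\sim\gamma\sum_{j=2}^{K+1}1/j$. Since $\mathbb E\,a^*_{N_t}\ge\Pr[N_t>K]$, it follows that $\bar\tau\to0$. For small $t$,
$$\mathbb E\,a^*_{N_t}=O(\gamma t)+(1+O(t))\frac{(Kt)^{K+1}}{(K+1)!}.$$
This gives the stated asymptotics of $\bar\tau$.

**Lower bound.** For small $\gamma$ and every $k>K$, (3) gives $\tau_k\ge\gamma^{1/(K+2)}/e\ge\bar\tau$. It remains to show that $N=N_{\bar\tau}$ is $K$-safe.

Let $a$ be regular, and put $b_m=a_m-a_{K+1}a^*_m$. Then $b_0=b_{K+1}=0$. For $m<K$, the inequality $d_m\ge\gamma(a_{K+1}-a_m)/(K+1-m)$ holds for $a$, and it holds with equality for $a^*$. Therefore
$$b_{m+1}\ge\Big(1-\frac\gamma{K+1-m}\Big)b_m\qquad(m<K).$$
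So $0\le b_m\le2^Kb_K$ for $m\le K$. For $m\ge K+2$, the bound $a_m\le ma_1/\gamma$ is again tight for $a^*$, so $b_m\le mb_1/\gamma$. Thus
$$\mathbb E\,b_N\le2^Kb_K\Big(\Pr[N\ge1]+\frac{\mathbb E[N\mathbf 1_{N\ge K+2}]}\gamma\Big)=O(\bar\tau)\,b_K\le b_K$$
for small $\gamma$. Since $\mathbb E\,a^*_N=a_K^*$, we conclude that $\mathbb E\,a_N\le a_K$. Hence $\rho_K\ge1-e^{-\gamma\bar\tau}$.

**Upper bound.** We may take $\beta=1/\gamma$. Apply Lemma 6 to $a^*$ with $\alpha=y(\bar\tau)$. Then $\alpha=\Theta(\gamma^{K/(K+1)})$, so $\gamma<\alpha<1/(K+1)$ for small $\gamma$.

By Lemma 9, $d_m-\alpha$ is negative for $m<K$ and positive for $m\ge K$. Hence
$$e^{Kt}\,t^{-K}\,(y(t)-\alpha)=\sum_{m\ge0}(d_m-\alpha)\frac{K^m\,t^{m-K}}{m!}$$
is increasing in $t$. So the supremum in $c(\alpha)$ is attained at $\bar\tau$, and $c(\alpha)=\alpha\bar\tau$. The decoys $D_\alpha/\alpha$ therefore have cost arbitrarily close to $\bar\tau$.

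By (15), they cover the prize (13) provided that
$$p(s)\le\max\Big\{1-\frac{1-s}\alpha,\ \frac{\gamma s}{(K+1)\alpha}\Big\}.$$
For $0<s\le1-\alpha/2$ and small $\gamma$,
$$\frac{p(s)}s\le e^{-(\beta-1)\alpha/2}+\xi=O\big(\gamma\ln(1/\gamma)\big)\le\frac\gamma{(K+1)\alpha}\le\frac12.$$
In particular, $p$ is at most $1-(1-s)/\alpha$ at both ends of $[1-\alpha/2,1]$. By convexity, the same holds on the whole interval. Lemma 3 gives $\rho_K^*\le1-e^{-\gamma\bar\tau}$. ∎

### E.4 Large Budgets

By (3), $\rho_K\ge1-e^{-\gamma}-O(K^{-1/2})$.

For the upper bound, fix $\sigma\in(0,1/2)$ with $\frac{1+2\sigma}{1-2\sigma}\le\min\{\beta,1/\gamma\}$. Put
$$p(s)=(1-2\sigma)s+2\sigma s^2,\qquad a_m=m+\sigma(|m-K|-K).$$
All slopes of $p$ and all increments of $a$ lie in $[1-2\sigma,1+2\sigma]$. So $p$ satisfies the hypotheses of Lemma 4, and $a$ is strongly regular.

Apply Lemma 6 with $\alpha=1$. The bound (15) is $\max\{1-(1+\sigma)(1-s),\,(1-\sigma)s\}$. This is the linear interpolation of $p$ at $0$, $1/2$ and $1$, so the decoy covers the prize. Moreover,
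$$c(1)=1-\frac\sigma K\inf_t\mathbb E|N_t-K|.$$

For $K\ge4$, at most $\sqrt K$ integers $m$ satisfy $|m-K|<\sqrt K/4$, and each is at least $7K/8$. Every Poisson law gives mass at most $(2\pi m)^{-1/2}$ to $m$. So this window has probability at most $1/2$, and $\mathbb E|N_t-K|\ge\sqrt K/8$. Lemma 3 yields
$$\rho_K^*\le1-\exp\Big(-\gamma+\frac{\gamma\sigma}{8\sqrt K}\Big)=1-e^{-\gamma}-\Omega(K^{-1/2}).\qquad∎$$

## F Limitations and Broader Impact

**Limitations.** We do not determine $\rho_K^*$ exactly for every $(\gamma,\beta)$. For example, when $1<\beta<2$ and $\gamma$ is small, our bounds on $\rho_1^*$ may differ by up to ten percent.

Unlike `ReSGD`, `TPSG` needs a lower bound on $\gamma$ and an upper bound on $\beta$. Trying several guesses and keeping the best output gives the ratio of the best valid guess. `TPSG` also evaluates sets that exceed the budgets, although its output is always feasible.

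Our algorithm covers partition constraints only, whereas [2, 3] cover all matroids. We assume exact marginals and report no experiments.

**Broader Impact.** The results are mathematical guarantees for an existing selection problem, and we know of no risk specific to them.
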